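\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\gain}{\operatorname{gain}}
\newcommand{\diag}{\operatorname{diag}}

\title{How Far Can a Student Outgrow Ridge?\\ Sharp Limits of Self-Distillation with Step-Dependent Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Self-distillation retrains a model on a mixture of its own predictions and the ground-truth targets. Borup and Andersen proved that for kernel ridge regression with a constant mixing weight, infinitely many steps lead to another ridge regression, so the limit cannot beat optimally tuned ridge. We extend their theorem to arbitrary sequences of weights from an interval $I$, and determine the largest factor by which the fixed-design risk can fall below that of tuned ridge on $n$ training points. Three regimes occur. If $I$ is positive and of length less than one, the factor is bounded, and we give the best constant in closed form. If $I=[0,1]$, it is $(2+o(1))\sqrt n/\log n$. If $I$ strictly contains $[0,1]$, it lies between $n$ and $n+1$. For weights in $[0,1]$ we also find the asymptotically exact factor for every number of steps. Finally, we characterize the intervals for which self-distillation always reaches the best spectral shrinkage estimator. An arbitrarily small neighborhood of $[0,1]$ is enough.
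\end{abstract}

\section{Introduction}
In knowledge distillation a student model learns from the outputs of a trained teacher \citep{hinton}. When the two models have the same architecture one speaks of self-distillation. The student can then become the next teacher, and such chains often generalize better than the model they start from \citep{furlanello}. Each step has a weight $\alpha$, the share of the training target that comes from the ground truth.

For kernel ridge regression with penalty $\lambda$, \citet[Theorem 4.5]{borup} showed that a chain with constant weight $\alpha\in(0,1]$ converges to the ridge solution with penalty $\lambda/\alpha$. Tuning the penalty would therefore have done at least as well as the entire chain. Their procedure also allows the weight to change between steps, but their limit theorem does not cover this case. We ask where such chains go, and by how much they can improve on tuned ridge. The answer depends sharply on the range of the weights, and the customary range $[0,1]$ turns out to be a critical case.

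\section{Related Work}
\citet{mobahi} analyzed chains that ignore the ground truth and showed that they eventually underfit. \citet{borup} added the ground-truth targets. Besides the limit above, they expressed every step as a polynomial in the ridge smoother and found the best weight for a single step. A related model with regenerated synthetic labels is studied by \citet{garg}.

Later work obtains gains over ridge by letting the weights be arbitrary real numbers. \citet{das} gave a condition under which one step beats tuned ridge in fixed design. \citet{dang} showed that one step improves on its teacher at every non-stationary penalty, and derived proportional asymptotics. Also in proportional asymptotics, \citet{lecoiu} proved that repeated self-distillation is optimal among spectral shrinkage estimators. This holds after finitely many steps for spiked covariances, using negative penalties, and in the limit for general covariances.

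Closest to this paper is \citet{pareek}, who ask how much repeated self-distillation can gain in fixed design. For a design of rank $n$ with distinct singular values, they show that $n$ steps with unrestricted real weights attain the best spectral shrinkage risk. They deduce a gain of order $n$ over tuned ridge, and note that this order cannot be exceeded. Their weights solve an interpolation problem and are observed to grow as the spectral gaps close. To our knowledge, the largest gain was not known for weights in $[0,1]$ or in any other prescribed bounded interval of positive length.

We borrow from \citet{pareek} the use of interpolation and of instances with a single signal direction. Comparing an estimator with ridge one eigendirection at a time is the method of \citet{dhillon} and \citet{ali}; see \citet{kim} for comparisons in random design. The extremal role of $(1+x)^{-\tau}$ in our finite-step proof parallels that of the Erlang law among phase-type distributions \citep{aldous}, although we do not use that result.

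\paragraph{Our Contributions}
We show that
\begin{itemize}
\item with weights in $[0,1]$, the largest gain after $\tau$ fits obeys one asymptotic formula, uniformly in $\tau$, whose supremum is $(2+o(1))\sqrt n/\log n$ (Theorem~\ref{thm:finite});
\item the limit theorem of \citet{borup} extends to step-dependent weights (Theorem~\ref{thm:limit}), and the largest limiting gain can be determined for every interval of weights that meets $(0,1]$ (Theorem~\ref{thm:main}, our main result);
\item the optimality theorem of \citet{pareek} holds with weights bounded independently of the instance if more steps are allowed, and we identify exactly which intervals suffice (Theorem~\ref{thm:oracle}).
\end{itemize}
Appendix~\ref{app} contains the proofs.

\paragraph{Notation}
Bold letters denote vectors and matrices, $\|\cdot\|$ is the Euclidean norm, and logarithms are natural. An inequality between functions holds pointwise on $(0,\infty)$. Throughout, $n\ge2$, and $I=[\ell,u]$ is a compact interval that meets $(0,1]$. Its length is $w=u-\ell$.

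\section{Problem Setup}
Fix $n$ inputs $\bX$ and a feature map $\varphi$. Write the kernel matrix as $\bK=\varphi(\bX)\varphi(\bX)^\top=\bV\diag(d_k)\bV^\top$, with $\bV$ orthogonal and all $d_k>0$.\footnote{A null direction of $\bK$ adds the same amount to every risk below, so our upper bounds carry over to singular $\bK$.} The targets $\by$ have mean $\mathbf f\neq0$ and covariance $\sigma^2\mathbf I_n$, where $\sigma>0$. We put $\btheta=\bV^\top\mathbf f/\sigma$.

\subsection{Self-Distillation as a Spectral Filter}
Fix $\lambda>0$ and let $\by^{(0)}=\by$. Step $\tau\geq1$ minimizes
\[
\alpha^{(\tau)}\|\varphi(\bX)\bbeta-\by\|^2+(1-\alpha^{(\tau)})\|\varphi(\bX)\bbeta-\by^{(\tau-1)}\|^2+\lambda\|\bbeta\|^2,
\]
which is strictly convex for every real $\alpha^{(\tau)}$. The fitted values are
\[
\by^{(\tau)}=\bK(\bK+\lambda\mathbf I_n)^{-1}\bigl(\alpha^{(\tau)}\by+(1-\alpha^{(\tau)})\by^{(\tau-1)}\bigr).
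\]
Step $1$ is ordinary ridge regression. We call $(\alpha^{(\tau)})_{\tau\ge2}$ the \emph{schedule}. With $x_k=\lambda/d_k$ we have $\by^{(\tau)}=\bV\diag(b^{(\tau)}(x_k))\bV^\top\by$, where the \emph{filters} $b^{(\tau)}$ are given by
\begin{equation}\label{eq:T}
b^{(1)}(x)=\frac1{1+x},\qquad b^{(\tau)}=T_{\alpha^{(\tau)}}b^{(\tau-1)},\qquad T_\alpha b(x)=\frac{\alpha+(1-\alpha)b(x)}{1+x}.
\end{equation}
This is the recursion of \citet[Lemma 4.2]{borup}. For the \emph{residual} $1-b$ it reads
\begin{equation}\label{eq:res}
1-T_\alpha b(x)=\frac{x+(1-\alpha)(1-b(x))}{1+x}.
\end{equation}
Ridge regression with penalty $m\lambda$ has the filter $\phi_m(x)=1/(1+mx)$, and $T_\alpha\phi_{1/\alpha}=\phi_{1/\alpha}$ for $\alpha>0$.

\subsection{Gain over Tuned Ridge Regression}
As in \citet{pareek}, we use the fixed-design prediction risk. For the fitted values $\hat\by$ of a filter $b$, define
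\[
R(b)=\frac{\mathbb E\|\hat\by-\mathbf f\|^2}{\sigma^2}=\sum_{k=1}^n\theta_k^2(1-b(x_k))^2+\sum_{k=1}^n b(x_k)^2,
\qquad
\gain(b)=\frac{\inf_{m>0}R(\phi_m)}{R(b)}.
\]
The two sums are the squared bias and the variance. Completing the square gives
\begin{equation}\label{eq:oracle}
R(b)=R^\star+\sum_k(1+\theta_k^2)\bigl(b(x_k)-b_k^\star\bigr)^2,\qquad b_k^\star=\frac{\theta_k^2}{1+\theta_k^2},\qquad R^\star=\sum_k b_k^\star>0.
\end{equation}
Thus $R^\star$ is the best risk of spectral shrinkage, and the gain is continuous in the values $b(x_k)$.

An \emph{instance} is a choice of $x_1,\dots,x_n>0$ and $\btheta\ne0$, so it includes the choice of $\lambda$. The schedule may depend on the instance, but not on the noise. We study two quantities, with suprema over all instances of size $n$ and all schedules in the indicated range:
\[
G_n^{(\tau)}=\sup_{\text{weights in }[0,1]}\gain(b^{(\tau)}),
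\qquad
G_n^{(\infty)}(I)=\sup_{\text{weights in }I}\ \limsup_{\tau\to\infty}\gain(b^{(\tau)}).
\]
The theorem of Borup and Andersen gives $G_n^{(\infty)}(\{\alpha\})=1$ for $\alpha\in(0,1]$.

\section{Main Results}
We treat finite chains first and infinite chains second, and then ask when $R^\star$ can be attained.

\subsection{Finite Number of Steps}
Our first result gives the largest gain that customary weights allow.

\begin{theorem}\label{thm:finite}
Let $c_\tau=\tau^{-1/2}(\tau-1)^{(\tau-1)/(2\tau)}$. As $n\to\infty$, uniformly over all integers $\tau\ge2$,
\begin{equation}\label{eq:finite}
G_n^{(\tau)}=\left(1+O\Bigl(\frac{\log\log n}{\log n}\Bigr)\right)\frac{c_\tau\sqrt n}{\tau\,(n^{1/(2\tau)}-1)}.
\end{equation}
In particular, $\sup_\tau G_n^{(\tau)}=(2+o(1))\sqrt n/\log n$. Both statements remain true if every step may use its own positive penalty.
\end{theorem}

A single distillation step ($\tau=2$) therefore gains up to $(1+o(1))n^{1/4}/\sqrt8$, and for fixed $\tau$ the exponent is $\frac12-\frac1{2\tau}$. On the order of $\log n$ steps are necessary and sufficient to reach a constant fraction of the supremum. No number of steps gives the gain of order $n$ that \citet{pareek} obtain with unrestricted weights.

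The extremal instances have one large eigenvalue and many equal small ones. Regular decay of the spectrum rules out large gains.

\begin{proposition}\label{prop:decay}
Suppose $d_1\ge\dots\ge d_n$ and $\sum_{j\ge k}d_j^2\le Ckd_k^2$ for all $k$. Then $\gain(b^{(\tau)})\le4+8C$ for all $\btheta$, $\lambda$, $\tau$ and all weights in $[0,1]$.
\end{proposition}

The hypothesis holds, with $C$ independent of $n$, when $d_k/d_1\asymp k^{-s}$ for some $s>1/2$.

\subsection{Infinite Number of Steps}
A chain with varying weights need not converge, so we describe the set that it approaches. For $\ell>0$ and $w<1$, define
\[
m_+=\frac1\ell,\qquad
m_-=\begin{cases}1/u,&u\le1,\\ (1-w)/\ell,&u>1.\end{cases}
\]

\begin{theorem}\label{thm:limit}
Let $\ell>0$ and $w<1$, and put $\varrho=\max\{1-\ell,u-1\}\max_k\frac{d_k}{d_k+\lambda}<1$. For every schedule in $I$ there are numbers $m_k^{(\tau)}\in[m_-,m_+]$, independent of $\by$, such that for all $\tau\ge2$
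\[
\Bigl\|\by^{(\tau)}-\bV\diag\Bigl(\frac{d_k}{d_k+\lambda m_k^{(\tau)}}\Bigr)\bV^\top\by\Bigr\|\le\varrho^{\tau-1}\|\by\|.
\]
No smaller closed interval than $[m_-,m_+]$ has this property for all kernels and schedules.
\end{theorem}

The chain thus approaches, at a linear rate, ridge regressions with a separate penalty in each eigendirection. For $\ell=u=\alpha$ all the penalties equal $\lambda/\alpha$, and we recover the limit of \citet{borup}. The next theorem determines how much can be gained when $\ell<u$.

\begin{theorem}\label{thm:main}
Let $I=[\ell,u]$ meet $(0,1]$, and let $w=u-\ell$.
\begin{enumerate}
\item[(i)] If $\ell>0$ and $w<1$, then $G_n^{(\infty)}(I)\le\gamma$ for all $n$, and $G_n^{(\infty)}(I)\to\gamma$ as $n\to\infty$, where
\begin{equation}\label{eq:gamma}
\gamma=\begin{cases}\dfrac{u}{\ell(1+w)},&u\le1,\\[3mm]
\max\left\{\dfrac1{1-(1-\ell)w},\ \dfrac{\ell}{u(1-w)}\right\},&u>1.\end{cases}
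\end{equation}
\item[(ii)] If $\ell=0$ and $u\le1$, then $G_n^{(\infty)}(I)=(2+o(1))\sqrt n/\log n$.
\item[(iii)] In all other cases, $n\le G_n^{(\infty)}(I)\le n+1$ for all $n$.
\end{enumerate}
If $1\in I$, then $G_n^{(\infty)}(I)$ is also the supremum of the gain over all finite schedules in $I$.
\end{theorem}

The statement is simplest when ordinary training is allowed, that is, when $1\in I$. Intervals of length less than one give a bounded gain. Every interval of length at least one gives a gain of at least $n$, with the single exception of $[0,1]$. The upper bound $n+1$ holds for all filters, so in case (iii) unrestricted weights would raise the largest gain by at most $1$.

\subsection{Optimal Shrinkage with Bounded Weights}
Case (iii) concerns the most favorable instance. Being optimal on every instance requires more of the interval.

\begin{theorem}\label{thm:oracle}
Let $I=[\ell,u]$ meet $(0,1]$.
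\begin{enumerate}
\item[(a)] Suppose that $u>1$, and that $\ell<0$ or $u>2$. Let the $d_k$ be distinct, and let
\[
0<\lambda<\Bigl(\max_{\alpha\in I}|1-\alpha|-1\Bigr)\min_k d_k.
\]
Then every vector in $\R^n$ equals $(b^{(\tau)}(x_k))_{k\le n}$ for some finite schedule in $I$. In particular, $R^\star$ is attained exactly.
\item[(b)] For every other $I$, there are $d_1\ne d_2$ and $\btheta\in\R^2$ for which the infimum of the risk over $\lambda>0$ and all finite schedules in $I$ exceeds $R^\star$.
\end{enumerate}
\end{theorem}

Part (a) applies to $I=[-\delta,1+\delta]$ for every $\delta>0$. Unlike that of \citet{pareek}, our number of steps depends on the spectrum and the signal, and may far exceed $n$.

\subsection{Illustrative example}
Table~\ref{tab} evaluates the results for several intervals. To see why length one is a threshold, take $I=[0.5,1.5]$. A long run of the weight $0.5$ brings the filter close to $\phi_2$, and one more step with weight $1.5$ brings it close to
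\[
T_{3/2}\phi_2(x)=1-\frac{2x^2}{(1+x)(1+2x)}.
\]
This filter vanishes as $x\to\infty$, so it removes the noise in directions with small eigenvalues. In directions with large eigenvalues its bias is quadratic in $x$, whereas that of ridge is linear. In the notation of Theorem~\ref{thm:limit}, $m_-$ has just reached zero.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
Weights $I$ & $G_n^{(\infty)}(I)$ as $n\to\infty$ & $R^\star$ always attainable\\
\midrule
$\{\alpha\}$ \citep{borup} & $1$ & no\\
$[0.5,1]$ & $4/3$ & no\\
$[0.5,1.4]$ & $25/7$ & no\\
$[0.1,0.9]$ & $5$ & no\\
$[0,1]$ & $\sim2\sqrt n/\log n$ & no\\
$[0.5,1.5]$, $[0,1.01]$, $[-0.01,1]$ & $\sim n$ & no\\
$[-0.01,1.01]$ & $\sim n$ & yes\\
\bottomrule
\end{tabular}
\caption{Largest gain over tuned ridge. The last column refers to kernels with distinct eigenvalues.}
\label{tab}
\end{table}

\section{Conclusion}
The range of the mixing weights decides how far self-distillation can move beyond ridge regression. If the weights stay in $[\ell,1]$ with $\ell>0$, no chain improves on tuned ridge by more than the factor $1/(\ell(2-\ell))$. Allowing the weight zero raises the largest gain to about $2\sqrt n/\log n$, and any further extension raises it to about $n$.

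\subsection{Future Research Directions}
Our risk bounds concern fixed design and schedules that do not depend on the noise. They leave open the corresponding questions for out-of-sample risk and for weights chosen from the training targets. It would also be useful to know the smallest number of steps needed in Theorem~\ref{thm:oracle}(a).

\appendix
\section{Proofs}\label{app}

\subsection{Two Lemmas for Lower Bounds}
Call a filter \emph{reachable} if it has the form $T_{\alpha_j}\cdots T_{\alpha_1}\phi_{1/\alpha_0}$, where $j\ge0$, $\alpha_0\in I\cap(0,1]$ and $\alpha_1,\dots,\alpha_j\in I$.

\begin{lemma}\label{lem:reach}
For every reachable $b$ and every instance, there is a schedule in $I$ such that $(b(x_k))_k$ is a limit point of $(b^{(\tau)}(x_k))_k$. Hence $G_n^{(\infty)}(I)\ge\gain(b)$.
\end{lemma}
\begin{proof}
On the values at $x_1,\dots,x_n$, the map $T_{\alpha_0}$ is a contraction with fixed point $\phi_{1/\alpha_0}$. In round $i=1,2,\dots$, apply $\alpha_0$ at least once and until these values are within $1/i$ of the fixed point, and then apply $\alpha_1,\dots,\alpha_j$. The values at the ends of the rounds converge to those of $b$.
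\end{proof}

The \emph{slope} of a filter is $\omega=\lim_{x\to0}(1-b(x))/x$. The filter $\phi_m$ has slope $m$. By \eqref{eq:res}, if $b$ has slope $\omega$, then $T_\alpha b$ has slope $1+(1-\alpha)\omega$. By \eqref{eq:T}, every reachable $b$ satisfies $b(x)\to0$ and $xT_\alpha b(x)\to\alpha$ as $x\to\infty$.

\begin{lemma}\label{lem:two}
Let $b$ have finite slope $\omega$, and let $S_n(b)$ be the supremum of $\gain(b)$ over instances of size $n$.
\begin{enumerate}
\item[(a)] If $\omega>0$, then for every $x>0$,
\[
\sqrt{S_n(b)}\ge\left(\frac{\sqrt{n-1}}{\omega x\sqrt{1+nb(x)^2}}\right)^{1/2}-\frac1{\omega x}.
\]
\item[(b)] If $\omega=0$ and $b(x)\to0$ as $x\to\infty$, then $S_n(b)\ge n$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $B,x>0$. Take $x_1=\epsilon$ and $\theta_1^2=B/\epsilon^2$, and take $x_k=x$ and $\theta_k=0$ for $k\ge2$. Then
\[
R(\phi_m)=\frac{1+Bm^2}{(1+m\epsilon)^2}+\frac{n-1}{(1+mx)^2}.
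\]
For $m\le\epsilon^{-1/2}$, the first denominator is at most $(1+\sqrt\epsilon)^2$. For larger $m$, the first term is at least $B/(\sqrt\epsilon+\epsilon)^2$. Letting $\epsilon\to0$ gives
\begin{equation}\label{eq:two}
S_n(b)\ge\frac{1+Q}{1+B\omega^2+(n-1)b(x)^2},\qquad Q=\inf_{m>0}\Bigl\{Bm^2+\frac{n-1}{(1+mx)^2}\Bigr\}.
\end{equation}
For (b), let $B\to\infty$, so that $Q\to n-1$, and then let $x\to\infty$.

For (a), write $m=(1+mx)/x-1/x$. The triangle inequality in $\R^2$ and the inequality of arithmetic and geometric means give
\[
\sqrt Q\ge\inf_{m>0}\Bigl(\frac{B(1+mx)^2}{x^2}+\frac{n-1}{(1+mx)^2}\Bigr)^{1/2}-\frac{\sqrt B}x
\ge\Bigl(\frac{2\sqrt{B(n-1)}}x\Bigr)^{1/2}-\frac{\sqrt B}x.
\]
Choose $B$ with $B\omega^2=1+nb(x)^2$. The denominator in \eqref{eq:two} is then at most $2B\omega^2$, and (a) follows.
\end{proof}

\subsection{Finite Number of Steps}
\begin{proof}[Proof of Theorem~\ref{thm:finite}]
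Define
\[
h(z)=(1+z/\tau)^{-\tau},\qquad \Gamma=\sup_{z\ge1}\frac{\sqrt n}{z\sqrt{1+nh(z)^2}},
\]
and note that $e^{-z}\le h(z)\le1/(1+z)$ for $z\geq0$. We first prove that, when $\Gamma\ge4$,
\begin{equation}\label{eq:sandwich}
\bigl((1-1/n)^{1/4}\sqrt\Gamma-1\bigr)^2\le G_n^{(\tau)}\le\frac{\Gamma}{(1-\Gamma^{-1/2})^2}+e^2.
\end{equation}

\emph{Lower bound.} The schedule with all weights zero has the filter $(1+x)^{-\tau}$, whose slope is $\tau$. Apply Lemma~\ref{lem:two}(a) with $x=z/\tau$ and take the supremum over $z\ge1$.

\emph{Upper bound.} We allow step-dependent penalties, which replace $1+x$ in \eqref{eq:T} by $1+\nu_ix$ with $\nu_i>0$ at step $i$. By induction, $b=b^{(\tau)}$ is a convex combination $\sum_j\pi_jP_j$, where each $P_j$ is a product of between $1$ and $\tau$ factors $(1+\nu_ix)^{-1}$. Each $P_j^{-1/\tau}$ is a geometric mean of $\tau$ positive affine functions, some possibly constant, and so it is concave. The power mean $(v_j)\mapsto(\sum_j\pi_jv_j^{-\tau})^{-1/\tau}$ is concave and nondecreasing on the positive orthant. Hence
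\[
z(x)=\tau\bigl(b(x)^{-1/\tau}-1\bigr)
\]
is concave. It increases strictly from $z(0)=0$ to $\infty$.

Let $z(x_*)=1$, and put $s_k=x_k/x_*$, $z_k=z(x_k)$ and $b_k=b(x_k)=h(z_k)$. By concavity,
\[
s_k\le z_k\le1\quad\text{if }s_k\le1,\qquad\qquad 1<z_k\le s_k\quad\text{if }s_k>1.
\]
We compare $b$ with the ridge filter for $m=\sqrt\Gamma/x_*$, whose values are $q_k=1/(1+\sqrt\Gamma s_k)$. If $s_k\le1$, then $e^{-1}\le b_k\le1/(1+s_k)$, so
\[
1-q_k\le\frac{\sqrt\Gamma s_k}{1+s_k}\le\sqrt\Gamma(1-b_k),\qquad q_k^2\le e^2b_k^2.
\]
If $s_k>1$, then $b_k\le1/2$, and the definition of $\Gamma$ gives
\[
1-q_k\le1\le\sqrt\Gamma(1-b_k),\qquad q_k^2\le\frac1{\Gamma z_k^2}\le\Gamma\Bigl(\frac1n+b_k^2\Bigr).
\]
With $V_1=\sum_{s_k\le1}b_k^2$ and $V_2=\sum_{s_k>1}b_k^2$, we obtain
\[
R(\phi_m)\le\Gamma\sum_k\theta_k^2(1-b_k)^2+\Gamma V_2+e^2V_1+\Gamma.
\]
If some $b_k>1-\Gamma^{-1/2}\geq 1/2$, then $s_k\le1$ for that $k$. In this case $V_1\ge(1-\Gamma^{-1/2})^2$, which absorbs the last term and gives the upper bound in \eqref{eq:sandwich}. Otherwise $R(b)\ge\|\btheta\|^2/\Gamma$. Since the ridge risk tends to $\|\btheta\|^2$ as the penalty grows, the gain is then at most $\Gamma$.

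\emph{Evaluation of $\Gamma$.} All estimates below are uniform in $\tau$, for $n$ larger than an absolute constant. Put $p=1/(2\tau)\le1/4$ and $L=\tau(n^p-1)$. Substitute $v=nh(z)^2$, which ranges over $(0,nh(1)^2]$. Here $1\le nh(1)^2\le n/4$. Since $z=\tau((n/v)^p-1)$,
\[
\frac{\sqrt n}{L\Gamma}=\inf_vF(v)\bigl(1-E(v)\bigr),\qquad F(v)=v^{-p}\sqrt{1+v},\qquad E(v)=\frac{v^p-1}{n^p-1}.
\]
Convexity of the exponential gives $|E(v)|\le|\log v|/\log n$ for $0<v\le n$, and $E(v)\le0$ for $v\le1$. The function $F$ is minimized at $v_0=1/(\tau-1)$, with $F(v_0)=1/c_\tau\in[1,\sqrt2]$.

At $v=\max\{v_0,1/\log n\}$ we have $F(v)\le c_\tau^{-1}\sqrt{1+1/\log n}$ and $|E(v)|\le\log\log n/\log n$. This bounds the infimum from above. In the other direction, if $v\le\log^5n$, then
\[
F(v)(1-E(v))\ge c_\tau^{-1}\bigl(1-5\log\log n/\log n\bigr).
\]
If $\log^5n<v\le n/4$, then $F(v)\ge v^{1/4}$ and $1-E(v)\ge1/\log n$, so the product is at least $(\log n)^{1/4}\ge\sqrt2\ge c_\tau^{-1}$. Therefore
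\[
\Gamma=\bigl(1+O(\log\log n/\log n)\bigr)\,c_\tau\sqrt n/L.
\]
As $L=(n^p-1)/(2p)$ increases in $p$, we have $\frac12\log n\le L\le2n^{1/4}$. Thus $\Gamma$ is at least a constant times $n^{1/4}$, and \eqref{eq:sandwich} gives $G_n^{(\tau)}=(1+O(n^{-1/8}))\Gamma$. This proves \eqref{eq:finite}. Finally, $c_\tau/L\le2/\log n$, with equality in the limit $\tau\to\infty$, which gives the supremum over $\tau$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:decay}]
The filter $b=b^{(\tau)}$ is a convex combination of the functions $(1+x)^{-j}$ with $1\le j\le\tau$. So $1-b$ is concave and increases from $0$ to $1$. Let $b(x_*)=1/2$ and $m=1/x_*$. Then
\[
1-\phi_m(x)\le\min\{1,x/x_*\}\le2(1-b(x)),
\]
so the squared bias of $\phi_m$ is at most four times that of $b$. Let $k$ be the number of indices $j$ with $x_j\le x_*$. If $k=0$, then $R(b)\ge\|\btheta\|^2/4$ and the gain is at most $4$. If $k\ge1$, the variance of $b$ is at least $k/4$. For $j>k$ we have $\phi_m(x_j)\le x_*/x_j\le d_j/d_{k+1}$. Hence the variance of $\phi_m$ is at most $k+C(k+1)\le(1+2C)k$.
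\end{proof}

\subsection{Infinite Number of Steps}
\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Let $J=[m_-,m_+]\subset(0,\infty)$. We claim that for $\alpha\in I$ and $m\in J$,
\begin{equation}\label{eq:inv}
1/\alpha\in J\qquad\text{and}\qquad1+(1-\alpha)m\in J.
\end{equation}
The first inclusion is clear for $u\le1$. For $u>1$ it follows from $m_-=1-(u-1)/\ell\le1-(u-1)/u=1/u$. For the second, $1+(1-\alpha)m\le1+(1-\ell)m_+=m_+$. Also $1+(1-\alpha)m\ge1+(1-u)m$, which is at least $1+(1-u)m_-=m_-$ if $u\le1$, and at least $1-(u-1)m_+=m_-$ if $u>1$.

A direct calculation from \eqref{eq:T} shows that, at each $x>0$,
\begin{equation}\label{eq:mediant}
T_\alpha\phi_m(x)=\phi_{m'}(x),\qquad m'=\frac{\bigl(1+(1-\alpha)m\bigr)+\alpha mx\cdot(1/\alpha)}{1+\alpha mx}.
\end{equation}
So $m'$ is a weighted average of the two numbers in \eqref{eq:inv}. Since $T_\alpha$ acts pointwise, it preserves the class
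\[
\mathcal C=\{b:\phi_{m_+}\le b\le\phi_{m_-}\}.
\]
Define $\bar b^{(1)}=\phi_{m_+}$ and $\bar b^{(\tau)}=T_{\alpha^{(\tau)}}\bar b^{(\tau-1)}\in\mathcal C$. By \eqref{eq:T},
\begin{equation}\label{eq:contract}
|b^{(\tau)}(x_k)-\bar b^{(\tau)}(x_k)|\le\varrho^{\tau-1},
\end{equation}
which is the stated bound.

Both endpoints of $J$ are slopes of reachable filters. For $m_+$ take $\phi_{1/\ell}$. For $m_-$ take $\phi_{1/u}$ if $u\le1$, and $T_u\phi_{1/\ell}$ if $u>1$. If such a filter is written as $1/(1+m(x)x)$, then $m(x)$ tends to its slope as $x\to0$. Lemma~\ref{lem:reach}, with $x_1$ small, now shows that $J$ cannot be shortened.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
We keep the notation of the previous proof. For $\alpha\in I$ let
\[
\chi(\alpha)=\min_{m\in J}\bigl(1+(1-\alpha)m\bigr).
\]
This function is positive and concave. Taking $m=1/\alpha$ shows that $\chi(\alpha)\le1/\alpha$. Moreover, $\chi(\ell)=1+(1-\ell)m_-$ and $\chi(u)=m_-$. Inserting the value of $m_-$, we see that \eqref{eq:gamma} says
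\[
\gamma=\max_{\alpha\in\{\ell,u\}}\frac1{\alpha\chi(\alpha)}\ge1.
\]

\emph{Lower bound.} Let $\alpha\in\{\ell,u\}$. The minimum defining $\chi(\alpha)$ is attained at an endpoint of $J$, and that endpoint is the slope of a reachable filter. Applying $T_\alpha$ gives a reachable $b$ with slope $\chi(\alpha)$ and $xb(x)\to\alpha$ as $x\to\infty$. Lemma~\ref{lem:reach} and Lemma~\ref{lem:two}(a) with $x=n^{1/4}$ yield $\liminf_nG_n^{(\infty)}(I)\ge1/(\alpha\chi(\alpha))$.

\emph{Upper bound.} By \eqref{eq:contract} and the continuity of the gain, it suffices to bound $\gain(\bar b^{(\tau)})$ for $\tau\ge3$. So let $b'=T_{\alpha'}b''$ with $b''\in\mathcal C$ and $\alpha'\in I$, and put $g=\sqrt\gamma$. We show that for all $\alpha\in I$,
\begin{align}
1-\phi_{g\chi(\alpha)}&\le g\,(1-T_\alpha b'),\label{eq:bias}\\
\phi_{g\chi(\alpha)}&\le g\,T_\alpha b'.\label{eq:var}
\end{align}
Squaring and summing then gives $R(\phi_{g\chi(\alpha)})\le\gamma R(T_\alpha b')$, as required.

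Both numbers averaged in \eqref{eq:mediant} are at least $\chi(\alpha)$, so $T_\alpha b'\le\phi_{\chi(\alpha)}$. Since $1-\phi_{gm}\le g(1-\phi_m)$ for $g\ge1$, this proves \eqref{eq:bias}.

For fixed $x$, the right side of \eqref{eq:var} is affine in $\alpha$. The left side is convex in $\alpha$, because $\chi$ is concave and $m\mapsto\phi_m(x)$ is convex and decreasing. It is therefore enough to treat $\alpha\in\{\ell,u\}$, and we write \eqref{eq:var} as
\begin{equation}\label{eq:goal}
\bigl(g+\gamma\chi(\alpha)x\bigr)\,T_\alpha b'(x)\ge1.
\end{equation}

\emph{Case $\alpha=\ell$.} Here $T_\ell b'\ge\phi_{1/\ell}$ and $g+\gamma\chi(\ell)x\ge1+x/\ell$, so \eqref{eq:goal} holds.

\emph{Case $\alpha=u\le1$.} Now $\chi(u)=1/u$ and $T_ub'\ge T_u\phi_{1/\ell}$. It suffices to show
\[
(1+\gamma x/u)(1+ux/\ell)\ge(1+x)(1+x/\ell).
\]
The quadratic coefficients satisfy $\gamma/\ell\ge1/\ell$. For the linear coefficients,
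\[
\frac\gamma u+\frac u\ell=\frac1\ell\Bigl(\frac1{1+w}+u\Bigr)\ge\frac{1-w+u}\ell=1+\frac1\ell.
\]

\emph{Case $\alpha=u>1$.} We have $0\le1-b''(x)\le x/(\ell+x)\le x/(\ell(1+x))$. With $m_-=1-(u-1)/\ell$, formula \eqref{eq:res} gives $1-b'(x)\ge x(x+m_-)/(1+x)^2$. Hence
\[
T_ub'(x)=\frac{1+(u-1)(1-b'(x))}{1+x}\ge\frac{1+cx+ux^2}{(1+x)^3},\qquad c=2+(u-1)m_-.
\]
Let $t=(um_-)^{-1/2}\ge1$, so that $c=2+(u-1)/(ut^2)$. Since $\gamma\ge t^2$, we have $g+\gamma\chi(u)x\ge t+x/u$. It remains to check that
\[
(t+x/u)(1+cx+ux^2)\ge(1+x)^3.
\]
On the left, the constant coefficient is $t\ge1$ and the cubic coefficient is $1$. The linear coefficient is
\[
2t+\frac{1-1/u}t+\frac1u\ge2t+\frac1t\ge3.
\]
The quadratic coefficient is $ut+2/u+(u-1)/(u^2t^2)$. It increases in $t\ge1$, because $2(u-1)/u^2<u$. At $t=1$ it equals $3+(u-1)^3/u^2\ge3$. This proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
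The upper bound follows from Theorem~\ref{thm:finite}. For the lower bound, the filter $T_0^j\phi_{1/u}=(1+x)^{-j}\phi_{1/u}$ is reachable and has slope $\omega=j+1/u$. Its value at $x=z/\omega$ tends to $e^{-z}$ as $j\to\infty$. With $z=\frac12\log(n\log n)$, Lemmas~\ref{lem:reach} and~\ref{lem:two}(a) give
\[
\sqrt{G_n^{(\infty)}(I)}\ge\Bigl(\frac{\sqrt{n-1}}{z\sqrt{1+1/\log n}}\Bigr)^{1/2}-\frac1z
=\Bigl((2+o(1))\frac{\sqrt n}{\log n}\Bigr)^{1/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii) and of the last assertion]
Put $S=\|\btheta\|^2$. Letting $m\to\infty$ or $m\to0$ shows that tuned ridge has risk at most $\min\{S,n\}$. Since
\[
\min\{S,n\}\le\frac{(n+1)S}{1+S}\le(n+1)R^\star,
\]
every filter has gain at most $n+1$. For the lower bound, the intervals in (iii) fall into two cases.

\emph{Case $\ell\ge0$, $u>1$ and $w\ge1$.} Let $\alpha_0=\ell$ if $\ell>0$, and $\alpha_0=\min\{1,u-1\}$ if $\ell=0$. Then $\alpha_0\in I\cap(0,1]$ and $1+\alpha_0\in I$. The reachable filter $T_{1+\alpha_0}\phi_{1/\alpha_0}$ has slope zero, so Lemmas~\ref{lem:reach} and~\ref{lem:two}(b) give $G_n^{(\infty)}(I)\ge n$.

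\emph{Case $\ell<0$.} Choose $\delta\in(0,1)$ with $[-\delta,\delta]\subset I$. We claim that for each $\eta\in(0,1)$ there are $x>0$ and a reachable $b$ with
\begin{equation}\label{eq:notch}
b(x)=0,\qquad1-\eta\le b(2x)\le1.
\end{equation}
Fix $0<x<\delta/2$, and let $r_i=1-T_{-\delta}^i\phi_{1/\delta}$. Solving \eqref{eq:res} gives, for $0<t<\delta$,
\[
r_i(t)=\Bigl(\frac t{\delta+t}+\frac t{\delta-t}\Bigr)\Bigl(\frac{1+\delta}{1+t}\Bigr)^i-\frac t{\delta-t}>0.
\]
Thus $r_i(x)\to\infty$ and $r_i(2x)/r_i(x)\to0$ as $i\to\infty$.

Take $i$ with $r_i(x)>1$, and continue the chain with the weight $\delta$. The residual at $x$ converges to $x/(\delta+x)<1$, so there is a first additional step $j\ge1$ after which it is at most $1$. With weight $0$ at that step it would still exceed $1$, by \eqref{eq:res}. By continuity, some weight in $(0,\delta]$ at step $j$ makes it exactly $1$. Let $b$ be the resulting filter. By \eqref{eq:res},
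\[
1-b(t)=H(t)+c\,(1+t)^{-j}r_i(t),\qquad0\le H(t)\le t(1+1/\delta).
\]
Here $c>0$ does not depend on $t$, and $H$ is the result of applying the last $j$ steps to the zero residual. From $b(x)=0$ we get $c(1+x)^{-j}\le1/r_i(x)$. Therefore
\[
0\le1-b(2x)\le2x(1+1/\delta)+r_i(2x)/r_i(x).
\]
Choosing $x$ small and then $i$ large proves \eqref{eq:notch}.

Now take $x_1=2x$ and $\theta_1^2=1/\eta$, and take $x_k=x$ and $\theta_k=0$ for $k\ge2$. Then $R(b)\le1+\eta$. With $s=mx$,
\[
R(\phi_m)=\frac{1+4s^2/\eta}{(1+2s)^2}+\frac{n-1}{(1+s)^2}.
\]
For $s\le\eta^{1/4}$ this is at least $n/(1+2\eta^{1/4})^2$. For larger $s$ it is at least $4\eta^{-1/2}/(1+2\eta^{1/4})^2$. Letting $\eta\to0$ and using Lemma~\ref{lem:reach} gives $G_n^{(\infty)}(I)\ge n$.

Finally, if $1\in I$, then every $b^{(\tau)}$ is reachable with $\alpha_0=1$. By Lemma~\ref{lem:reach}, the supremum of the gain over finite schedules is at most $G_n^{(\infty)}(I)$. The reverse inequality is immediate from the definition.
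\end{proof}

\subsection{Optimal Shrinkage with Bounded Weights}
\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Write $a=1/(1+x)$, so that $1-a=xa$. Iterating \eqref{eq:res} gives
\begin{equation}\label{eq:poly}
1-b^{(\tau)}(x)=(1-a)\sum_{j=0}^{\tau-1}\psi_ja^j,\qquad\psi_0=1,\qquad\psi_j=(1-\alpha^{(\tau-j+1)})\psi_{j-1}.
\end{equation}
Conversely, nonzero numbers $\psi_j$ with $\psi_0=1$ come from a schedule in $I$ whenever $1-\psi_j/\psi_{j-1}\in I$ for all $j\geq1$.

(a) Let $\rho$ be an element of $\{1-\alpha:\alpha\in I\}$ of largest modulus, and put $a_k=1/(1+x_k)$. The assumptions give $|\rho|a_k>1$ for all $k$, and $(1,u]\subset I$. Let $(b_k)\in\R^n$ be the desired values.

For a large odd integer $N$, take $\tau=(n+1)N$ and
\[
\psi_{iN+j}=p_i\rho^j\qquad(0\le i\le n,\ 0\le j<N),
\]
where $P(z)=\sum_{i=0}^np_iz^i$ is a polynomial with $p_0=1$. Then \eqref{eq:poly} becomes
\[
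1-b^{(\tau)}(x)=(1-a)\,\frac{(\rho a)^N-1}{\rho a-1}\,P(a^N).
\]
So we need $P(z_k)=t_k$, where
\[
z_k=a_k^N,\qquad t_k=\frac{(1-b_k)(\rho a_k-1)}{(1-a_k)((\rho a_k)^N-1)}.
\]
These conditions and $P(0)=1$ are met by
\[
P(z)=\prod_{k}\Bigl(1-\frac z{z_k}\Bigr)+\sum_kt_k\,\frac z{z_k}\prod_{j\ne k}\frac{1-z/z_j}{1-z_k/z_j}.
\]

It remains to check the weights. Let $e_i>0$ be the $i$th elementary symmetric polynomial in $1/z_1,\dots,1/z_n$. The coefficient of $z^i$ in $(z/z_k)\prod_{j\ne k}(1-z/z_j)$ has modulus at most $e_i$. As $N\to\infty$, we have $t_k\to0$, and each ratio $z_k/z_j$ with $j\ne k$ tends to $0$ or $\infty$. Thus $|1-z_k/z_j|\ge1/2$ for large $N$, and
\[
|p_i-(-1)^ie_i|\le2^{n-1}e_i\sum_k|t_k|=o(e_i).
\]
So for large $N$ the $p_i$ are nonzero and alternate in sign.

Within a block, $\psi_j/\psi_{j-1}=\rho$, which corresponds to the weight $1-\rho\in I$. Between blocks the ratio is $p_i/(p_{i-1}\rho^{N-1})$, which is negative because $N-1$ is even. Since $e_i\le e_1e_{i-1}$, its modulus is at most
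\[
(1+o(1))\,\frac{e_1}{|\rho|^{N-1}}=(1+o(1))\,|\rho|\sum_k(|\rho|a_k)^{-N}\longrightarrow0.
\]
The corresponding weight therefore lies in $(1,u]$ for large $N$. The choice $b_k=b_k^\star$ attains $R^\star$.

(b) If the condition on $I$ in (a) fails, then $u\le1$ or $I\subset[0,2]$. Take $d_1=2$ and $d_2=1$, so that $x_2=2x_1$ for every $\lambda$. Write $b=b^{(\tau)}$, and set $\psi_j=0$ for $j\ge\tau$.

If $u\le1$, then all $\psi_j\ge0$, and $(1-b(x))/x=\sum_j\psi_ja^{j+1}$ is nonincreasing in $x$. Hence $1-b(x_2)\le2(1-b(x_1))$.

If $I\subset[0,2]$, then all $|\psi_j|\le1$, and $b(x)/x=\sum_{j\ge0}(1-\psi_j)a^{j+1}$ is nonincreasing in $x$. Hence $b(x_2)\le2b(x_1)$.

In either case $(b(x_1),b(x_2))$ lies in a fixed closed half-plane that does not contain $(0,1)^2$. Choose $\btheta$ so that $(b_1^\star,b_2^\star)$ lies outside this half-plane. By \eqref{eq:oracle}, $R(b)-R^\star$ is at least the squared distance from that point to the half-plane, for every $\lambda$ and every schedule.
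\end{proof}

\end{document}
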